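\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bL}{\bar L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\title{The Transfer Complexity of Exact Training on\\ Analog In-memory Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analog in-memory accelerator writes a stochastic gradient to a whole crossbar in one parallel step, but the asymmetry of its devices leaves an error that more samples do not remove. Known exact methods remove it by \emph{transfers}, slow operations that read and rewrite the arrays column by column. We determine how many transfers are needed. Let the gradient entries be bounded by $B$, let the devices have range $\tau$, and let the objective be $L$-smooth. With $N$ transfers per column, the optimal asymptotic error on large arrays is proportional to $\min\{L,B/\tau\}/N^2$ for convex objectives, including nonsmooth ones, and to $\min\{L,B/\tau\}/N$ for nonconvex objectives. The lower bounds hold for every algorithm built from parallel updates and transfers, even with many arrays and unlimited digital memory. The upper bounds use two arrays whose response functions are unknown and vary from cell to cell. Consequently, $\Theta(K^{1/4})$ transfers per column in the convex case, and $\Theta(K^{1/2})$ in the nonconvex case, are necessary and sufficient to match the guarantee of digital \texttt{SGD} on $K$ samples.
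\end{abstract}

\section{Introduction}

Analog in-memory computing (AIMC) stores a weight matrix in the conductances of a resistive crossbar. The forward pass, the backward pass and the gradient update each act on all cells at once \cite{gokmen2016}, and this parallelism is the reason to train on such hardware. The devices, however, respond differently to up and down pulses. Wu, Gokmen, Rasch and Chen \cite{wu2024} showed that this asymmetry gives \texttt{Analog SGD} an asymptotic error, and that the \texttt{Tiki-Taka} algorithm \cite{gokmen2020} can eliminate it.

\texttt{Tiki-Taka} needs an operation that is not parallel. It reads an auxiliary array and writes the result to the main array, one column at a time. The analysis in \cite{wu2024} transfers every column after every sample, which on a $d\times d$ crossbar takes $d$ serial operations per sample. Implementations transfer far less often. The theory in \cite{wu2024} therefore describes two extremes: no transfers with a constant error, and a full transfer per sample with no error. Whether exact training retains the speed of AIMC depends on what lies between them.

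\subsection{Main results}

We consider the training problem
\begin{equation}
f^*:=\min_{W\in\R^D} f(W)
\end{equation}
with $K$ stochastic gradients and, on average, $N$ transfers per column. The lower bound of \cite{wu2024} concerns one recursion. It leaves open that better pulse schedules, unequal up and down learning rates, or more arrays could replace transfers.
\begin{center}
\textbf{Q1)} \emph{What error must every analog algorithm with $N$ transfers per column incur?}
\end{center}
The answer depends on the device through one quantity. If the gradient entries are bounded by $B$ and the device range is $\tau$, define
\begin{equation}
\lambda:=B/\tau,\qquad \bL:=\min\{L,\lambda\}.
\end{equation}
We show that, however large $K$ is, $N$ transfers are worth no more than $O(N)$ steps of a digital first-order method on an $\bL$-smooth function.
\begin{center}
\textbf{Q2)} \emph{Can this limit be reached on unknown devices, with no more samples than digital SGD?}
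\end{center}
Accumulating a mini-batch between transfers gives bounds in terms of $L$, which are useless for sharp or nonsmooth objectives. We obtain $\bL$ by using the asymmetry itself to smooth the objective.

\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\toprule
Algorithm & Transfers & Convex: $f-f^*$ & Nonconvex: $\|\nabla f\|^2$\\
\midrule
Digital \texttt{SGD} & -- & $\frac{DBR}{\sqrt K}$ & $\sqrt{\frac{L\Delta DB^2}{K}}$\\[4pt]
\texttt{Analog SGD} \cite{wu2024} & $0$ & -- & $K^{-1/2}+{}$constant\\[2pt]
\texttt{Tiki-Taka} \cite{wu2024} & $K$ & -- & $K^{-1/2}$\\[2pt]
Theorems \ref{thm:cvx} and \ref{thm:ncvx} & $N$ & $\frac{DBR}{\sqrt K}+\frac{\bL DR^2}{N^2}$ & $\sqrt{\frac{(L+\lambda)\Delta DB^2}{K}}+\frac{\bL\Delta}{N}$\\[4pt]
Lower bound (Theorem \ref{thm:lower}, Corollary \ref{cor:minimax}) & $N$ & $\frac{DBR}{\sqrt K}+\frac{\bL DR^2}{N^2}$ & $\frac{\bL\Delta}{N}$\\
\bottomrule
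\end{tabular}
\caption{Error up to constants, with transfers counted per column. Here $R$ bounds $\|W^*\|_\infty$ and $\Delta$ bounds $f(0)-f^*$. The rows from \cite{wu2024} hold under that paper's assumptions.}
\label{table}
\end{table}

\medskip\noindent\textbf{Our contributions.} Table \ref{table} summarizes the results.
\begin{enumerate}
\item[\bf C1)] We show that any sequence of parallel updates with two-valued gradients computes a mixture of decision lists on the device of \cite{wu2024}. This limits what an array can learn between two transfers.
\item[\bf C2)] We prove asymptotic errors $\Omega(\bL DR^2/N^2)$ and $\Omega(\bL\Delta/N)$ for all algorithms built from parallel updates and transfers.
\item[\bf C3)] We give two-array algorithms that attain both bounds. The convex one needs no smoothness. Under strong convexity it reaches the digital $1/K$ rate with $O(\log K)$ transfers per column.
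\item[\bf C4)] We obtain the minimax error of convex analog training jointly in $K$ and $N$, and its time complexity on a $d\times d$ crossbar up to logarithmic factors.
\end{enumerate}

\subsection{Prior art}

The analysis of \cite{wu2024} has been extended to general response functions through Residual Learning \cite{wu2025,wu2026}, to unknown symmetric points \cite{xiao2026}, and to devices with few states \cite{li2025}. These guarantees assume smooth and strongly convex objectives, and they use a number of transfers proportional to $K$. The lower bounds in \cite{wu2024,wu2026,li2025} concern \texttt{Analog SGD} or the dependence on a hardware condition number. None of them counts transfers.

Our algorithms build on two ideas from this literature. Training a fast array on top of a slow one, with occasional closed-loop transfers, was demonstrated by Ambrogio et al.\ \cite{ambrogio2018}, and a sum of two arrays also underlies Residual Learning. The implicit penalty in Lemma \ref{lem:penalty} was identified in \cite{wu2025,wu2026} as a local approximation. We round the gradients so that it becomes exact everywhere. Appendix \ref{app:review} credits the optimization tools that we use.

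\section{Parallel Updates and Transfers on Analog Devices}

\subsection{Devices and objectives}

We use the update model of \cite{wu2024,wu2025}. A cell in state $w$ that receives the command $u$ moves to
\begin{equation}
U(w,u):=w+uF(w)-|u|G(w).
\end{equation}
The \emph{asymmetric linear device} (ALD) has range $[-\tau,\tau]$, $F(w)=1$ and $G(w)=w/\tau$, and accepts commands $|u|\le\tau$. The lower bounds use ALDs. The upper bounds allow the following class, in which the ALD has $\kappa=1$.

\begin{assumption}[Devices]\label{as:device}
One array can be programmed to any value in $[-\tau,\tau]^D$. In a second array, cell $i$ has a range $[\tau_i^-,\tau_i^+]\subseteq[-\tau,\tau]$ and continuously differentiable responses $F_i,G_i$. With $r_i:=G_i/F_i$ and some $\kappa\ge1$,
\[
\tfrac1\kappa\le F_i\le\kappa,\qquad |F_i'|\le\tfrac\kappa\tau,\qquad \tfrac1{\kappa\tau}\le r_i'\le\tfrac\kappa\tau,\qquad r_i(0)=0,\qquad r_i(\tau_i^\pm)=\pm1 .
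\]
\end{assumption}
The last two conditions say that the symmetric point is zero, as in \cite{wu2024}, and that the cell saturates at both ends. Our algorithms know $\kappa$ and $\tau$, but not $F_i$ or $G_i$.

\begin{assumption}[Stochastic gradients]\label{as:oracle}
At any $X\in[-2\tau,2\tau]^D$, the oracle returns a fresh sample $g$ with $\|g\|_\infty\le B$ and $\E[g]=\nabla f(X)$. If $f$ is nonsmooth, $\nabla f(X)$ denotes a subgradient.
\end{assumption}
The quantity $DB^2$ plays the role of the variance $\sigma^2$ in \cite{wu2024}. A sample can be \emph{rounded} without bias to $\{\pm B\}^D$. For an outer product of two bounded vectors, this is done by rounding the two factors independently, so the sample stays rank one.

\begin{assumption}[Convex problems]\label{as:cvx}
The function $f:\R^D\to\R$ is convex and $L$-smooth, where $L=\infty$ is allowed. It has a minimizer with $\|W^*\|_\infty\le R<\tau$. The saturation degree is $\rho:=R/\tau$.
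\end{assumption}

\begin{assumption}[Nonconvex problems]\label{as:ncvx}
The function $f:\R^D\to\R$ is $L$-smooth, $f(0)-f^*\le\Delta\le\bL D\tau^2$, and $x_i\,\partial_if(x)\ge0$ whenever $|x_i|\ge\tau$. The saturation degree is $\rho:=\sqrt{\Delta/(\bL D\tau^2)}$.
\end{assumption}
The sign condition replaces the bounded saturation assumption of \cite{wu2024}. It implies that the projection $\clip_\tau$ onto $[-\tau,\tau]^D$ never increases $f$. A minimizer therefore lies in this box, so the bound $\Delta\le\bL D\tau^2$ is no restriction.

\subsection{Analog training algorithms}

The $D$ coordinates are partitioned into $D/d$ fixed \emph{columns} of length $d$. Taking $d=D$ makes a transfer act on the whole array.

\begin{definition}[$(K,N)$-algorithm]\label{def:alg}
An algorithm has $A$ arrays $W^{(1)},\dots,W^{(A)}$, initially zero. Its controller is randomized, has unlimited digital memory, and sees every sample. It adaptively performs finitely many of the following operations.
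\begin{itemize}
\item \textbf{Sample.} Choose coefficients with $\sum_a|c_a|\le2$, draw a gradient at the model $X=\sum_ac_aW^{(a)}$, and optionally round it.
\item \textbf{Parallel update.} Choose an array, a column, a sample $g$ drawn so far, and a function $\psi$. Each cell $i$ of that column receives the command $\psi(g_i)$.
\item \textbf{Transfer.} Choose a column. Read, pulse and reprogram its cells in all arrays, individually and without restriction.
\end{itemize}
The output is a model of the same form. A $(K,N)$-algorithm draws at most $K$ samples and makes at most $ND/d$ transfers in expectation. Parallel updates are free.
\end{definition}

The bound on $\sum_a|c_a|$ fixes the scale of the range $\tau$, and any other constant would serve. Parallel updates include arbitrary learning rates, clipping, sign updates and unequal up and down pulses. \texttt{Analog SGD} has $N=0$. \texttt{Tiki-Taka}, Residual Learning and mixed-precision training \cite{nandakumar2020,wu2026scale} fit the definition as well, since writing a digital buffer to an array is a transfer.

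\subsection{Decision lists and the exact penalty}

The results rest on two descriptions of parallel updates, both proved in Appendix \ref{app:properties}. A \emph{decision list} consists of a default vector and a sequence of triples $(k_t,\sigma_t,v_t)$, with distinct sample indices $k_t$, signs $\sigma_t$, and values $v_t\in\{\pm\tau\}$. It assigns to cell $i$ the value $v_t$ of the first triple with $g_{k_t,i}=\sigma_tB$. If there is no such triple, it assigns the default.

\begin{lemma}[Mixture of decision lists]\label{lem:list}
Suppose that all samples have entries $\pm B$. Any state that a column of ALDs reaches from $w^0$ by parallel updates is a convex combination of outputs of decision lists with defaults in $\{w^0,\tau\mathbf1,-\tau\mathbf1\}$.
\end{lemma}

For the second description, extend $r_i$ to $\R$ with slope $1/\tau$ and put
\[
\Psi(p):=B\sum_{i=1}^D\int_0^{p_i}r_i(w)\,dw .
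\]
This function is $(\lambda/\kappa)$-strongly convex and $\kappa\lambda$-smooth, with minimum $\Psi(0)=0$. On ALDs it equals $\frac\lambda2\|p\|^2$.

\begin{lemma}[Exact penalty]\label{lem:penalty}
Under Assumption \ref{as:device}, let $g\in\{\pm B\}^D$ and $0<\alpha\le1/(\kappa^2\lambda)$. The command $-\alpha g$ keeps the second array $P$ in its range, and
\begin{equation}\label{eq:inner}
U(P,-\alpha g)=P-\alpha F(P)\odot\big(g+\nabla\Psi(P)\big).
\end{equation}
\end{lemma}

\section{Performance Limits of Training with Few Transfers}

When the gradients are noisy, each test in a decision list catches about half of the remaining cells. A typical cell then consults only $O(1)$ samples, whatever the list. Mixing lists can remove noise, but it cannot amplify a weak signal. This gives the following limit.

\begin{theorem}[Lower bound for all algorithms]\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Consider any $(K,N)$-algorithm with $A$ arrays of ALDs, and put $\Lambda:=\log(2AK(N+1)/\rho)$.
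\begin{enumerate}
\item[(a)] If $d\ge C(N+1)^3\rho^{-2}\Lambda^2$, there is a problem satisfying Assumptions \ref{as:oracle} and \ref{as:cvx} on which
\[
\E[f(X)]-f^*\ge c\,\frac{\bL DR^2}{(N+1)^2}.
\]
\item[(b)] If $d\ge C(N+1)\rho^{-2}\Lambda^2$, there is a problem satisfying Assumptions \ref{as:oracle} and \ref{as:ncvx} on which
\[
\E\|\nabla f(X)\|^2\ge c\,\frac{\bL\Delta}{N+1}.
\]
\end{enumerate}
Here $X$ may be the best of the output and all queried models.
\end{theorem}

Appendix \ref{app:lower} contains the proof. The hard objectives reveal one block of hidden signs at a time, through a signal too weak for parallel updates to use. Each block then costs one transfer.

\medskip\noindent\textbf{Impact of more samples and more arrays.}
The numbers $K$ and $A$ enter only through a logarithm in the required column length. For $N=0$ and $L\ge\lambda$, part (b) gives the error $cDB^2\rho^2$. This has the form of the error $\sigma^2W_{\max}^2/\tau^2$ found for \texttt{Analog SGD} in \cite{wu2024}, and it now applies to every algorithm without transfers.

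\section{Attaining the Limits: \texttt{Anchor}}

The algorithms use the model $X=Y+P$. The \emph{anchor} $Y$ changes only at transfers. An \emph{inner step} draws a gradient at $Y+P$, rounds it, and applies \eqref{eq:inner}. By Lemma \ref{lem:penalty}, inner steps run preconditioned SGD on $p\mapsto f(Y+p)+\Psi(p)$.

The controller never looks at the samples. Below, a transfer means one transfer of every column. During it the controller can \emph{probe} $P$: it reads each cell, applies one test pulse in each direction, and restores the state after each pulse. This reveals $F(P)$ and $\nabla\Psi(P)$.

\subsection{Convex objectives}

The inner steps approximately evaluate the envelope
\begin{equation}
e(y):=\min_p\ \{f(y+p)+\Psi(p)\}.
\end{equation}
It has the same minimum as $f$, and it is $\kappa\bL$-smooth even when $f$ is nonsmooth. We apply an accelerated method to $e$.

A \emph{phase} at $y$ with parameter $T$ sets $Y=y$ and takes $2T$ inner steps $P_0\to\dots\to P_{2T}$ with
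\[
\alpha_t=\frac{2\kappa^2}{\lambda(\min\{t,T\}+2\kappa^4)} .
\]
Let $S$ be uniform on $\{T,\dots,2T-1\}$. Three transfers, at times $T$, $S$ and $2T$, give the estimate
\begin{equation}\label{eq:v}
v:=-\nabla\Psi(P_S)-J,\qquad J:=\frac{P_{2T}-P_T}{\alpha_TT\,F(P_T)}\quad\text{(entrywise)}.
\end{equation}
The correction $J$ accounts for the net movement of the array. It makes $v$ a nearly unbiased estimate of the average gradient over the second half of the phase, although that average is never stored.

\texttt{Accelerated Anchor} starts from $x_0=z_0=0$. For $j=0,\dots,M-1$, it sets $\theta_j=2/(j+2)$, obtains $v_j$ from a phase at $y_j=(1-\theta_j)x_j+\theta_jz_j$, and computes
\begin{equation}\label{eq:outer}
z_{j+1}=\clip_R\Big(z_j-\frac{v_j}{2\kappa\bL\theta_j}\Big),\qquad x_{j+1}=(1-\theta_j)x_j+\theta_jz_{j+1}.
\end{equation}
These vectors are stored digitally and are accessed only at transfers. The last transfer of each phase also programs the next anchor. The algorithm ends with a phase at $x_M$ without transfers, stops at time $S$, and outputs $X=x_M+P_S$.

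\begin{theorem}[Convergence of \texttt{Accelerated Anchor}]\label{thm:cvx}
Let Assumptions \ref{as:device}--\ref{as:cvx} hold, with $N\ge3$ and $K\ge\max\{4,B^2/(\bL R)^2\}$. Choose $M=\lfloor\min\{N/3,(\bL R/B)^{1/2}K^{1/4}\}\rfloor$ and $T=\lfloor K/(2M+2)\rfloor$. Then \texttt{Accelerated Anchor} is a $(K,N)$-algorithm, and
\[
\E[f(X)]-f^*\le C_\kappa\Big(\frac{DBR}{\sqrt K}+\frac{\bL DR^2}{N^2}\Big),
\]
where $C_\kappa$ depends only on $\kappa$.
\end{theorem}

\begin{corollary}[Strong convexity]\label{cor:sc}
Let Assumptions \ref{as:device}--\ref{as:cvx} hold, and suppose that $f(x)-f^*\ge\frac\mu2\|x-W^*\|^2$ on $[-2\tau,2\tau]^D$. For $K\ge C_\kappa\bL/\mu$, a restarted version reaches $\E[f(X)]-f^*\le C_\kappa DB^2/(\mu K)$ with $K$ samples and at most $C_\kappa\sqrt{\bL/\mu}\,\log K$ transfers per column.
\end{corollary}
Both statements are proved in Appendix \ref{app:cvx}.

\subsection{Nonconvex objectives}

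\texttt{Anchor} starts from $Y=P=0$ and runs $K$ iterations. With probability $1-N/K$, an iteration is an inner step with learning rate $\alpha$. Otherwise it is the transfer
\begin{equation}\label{eq:transfer}
Y\leftarrow\clip_\tau\big(Y+P+\gamma\nabla\Psi(P)\big),\qquad P\leftarrow0 .
\end{equation}
The parameters are
\[
\alpha=\frac1{\kappa^2}\sqrt{\frac{\Delta}{(L+\lambda)DB^2K}},\qquad
\beta=\min\Big\{\frac1{\kappa\bL},\frac{\alpha K}{\kappa N}\Big\},\qquad
\gamma=\begin{cases}0,&L\ge\lambda,\\ \beta,&L<\lambda.\end{cases}
\]
For $L\ge\lambda$, a transfer simply moves $P$ into $Y$. It needs neither probing nor digital state.

\begin{theorem}[Convergence of \texttt{Anchor}]\label{thm:ncvx}
Let Assumptions \ref{as:device}, \ref{as:oracle} and \ref{as:ncvx} hold, and let $0<N\le K/2$. The models $X_k=Y+P$ at the start of the iterations satisfy
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(X_k)\|^2\le12\kappa^3\sqrt{\frac{(L+\lambda)\Delta DB^2}{K}}+12\kappa\,\frac{\bL\Delta}{N}.
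\]
\end{theorem}
Appendix \ref{app:ncvx} contains the proof. For $N\ge1$, the second term matches Theorem \ref{thm:lower}(b) for every $L$. For $L\ge\lambda$, the first term is the bound of digital \texttt{SGD}.

\section{The Cost of Matching Digital Training}

We now combine the bounds, treating $\kappa$ as a constant. The proofs are in Appendix \ref{app:cost}.

\begin{corollary}[Minimax error]\label{cor:minimax}
Under the conditions of Theorems \ref{thm:lower}(a) and \ref{thm:cvx}, the minimax error of $(K,N)$-algorithms with $A\ge2$ arrays on convex problems is
\[
\Theta\Big(\frac{DBR}{\sqrt K}+\min\Big\{L,\frac B\tau\Big\}\frac{DR^2}{N^2}\Big).
\]
\end{corollary}

\noindent\textbf{Transfer complexity.}
Let $L\ge\lambda$, let $K$ be large, and let the columns be as long as Theorem \ref{thm:lower} requires. Matching the first row of Table \ref{table} up to a constant then takes
\[
N=\Theta\big(\sqrt\rho\,K^{1/4}\big)\ \text{(convex)},\qquad
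N=\Theta\big(\rho\sqrt{\lambda K/L}\big)\ \text{(nonconvex)}.
\]

\noindent\textbf{Time complexity.}
On a $d\times d$ crossbar, charge one unit of time for a sample with its parallel updates, and one unit for a column transfer. A $(K,N)$-algorithm takes time $K+dN$. Up to logarithms, the length condition in Theorem \ref{thm:lower}(a) fails only when samples dominate this cost. The next result therefore holds for every $d$.

\begin{corollary}[Optimal training time]\label{cor:time}
Let $D=d^2$, $A\ge2$, $L\ge\lambda$, and $\varepsilon\le c\rho$ for a small universal $c>0$. The least time that guarantees $\E[f(X)]-f^*\le\varepsilon DBR$ on convex problems is
\[
O\Big(\frac1{\varepsilon^2}+d\sqrt{\frac\rho\varepsilon}\Big),
\]
and this is tight up to a factor $O(\log^2(Ad/\varepsilon))$.
\end{corollary}

\section{Conclusions and Limitations}

The cost of asymmetry can be measured in transfers. In the worst case, one transfer per column buys one step of a first-order method on a function of smoothness $\min\{L,B/\tau\}$. No schedule of parallel updates buys more, and two arrays suffice to buy this much.

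The results have four limitations.
\begin{itemize}
\item Our algorithms assume exact reading and programming during transfers, and arbitrarily fine pulses. Such a transfer costs more than the open-loop transfer of \texttt{Tiki-Taka}. The lower bounds cover both kinds.
\item The hard instances have entrywise independent noise, as in the \texttt{Tiki-Taka} analysis of \cite{wu2024}. Problems whose samples all have rank one may be easier.
\item Transfers are counted on a fixed partition into columns. We do not bound the cost of other addressing schemes, beyond the number of rounds in which they are used (the case $d=D$).
\item In the nonconvex case we prove optimality of the transfer term only.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{gokmen2016} T.~Gokmen and Y.~Vlasov. Acceleration of deep neural network training with resistive cross-point devices: Design considerations. \emph{Front. Neurosci.}, 2016.
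\bibitem{wu2024} Z.~Wu, T.~Gokmen, M.~J. Rasch, and T.~Chen. Towards exact gradient-based training on analog in-memory computing. \emph{NeurIPS}, 2024. arXiv:2406.12774.
\bibitem{gokmen2020} T.~Gokmen and W.~Haensch. Algorithm for training neural networks on resistive device arrays. \emph{Front. Neurosci.}, 2020.
\bibitem{wu2025} Z.~Wu, Q.~Xiao, T.~Gokmen, O.~Fagbohungbe, and T.~Chen. Analog in-memory training on general non-ideal resistive elements: The impact of response functions. \emph{NeurIPS}, 2025. arXiv:2502.06309.
\bibitem{wu2026} Z.~Wu, Q.~Xiao, T.~Gokmen, and T.~Chen. Optimization under persistent state-dependent bias: Gradient-based method and complexity analysis. arXiv:2607.26032, 2026.
\bibitem{xiao2026} Q.~Xiao, J.~Li, Z.~Wu, T.~Gokmen, and T.~Chen. Dynamic symmetric point tracking: Tackling non-ideal reference in analog in-memory training. \emph{ICML}, 2026. arXiv:2602.21321.
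\bibitem{li2025} J.~Li, Z.~Wu, G.~Liu, T.~Gokmen, and T.~Chen. In-memory training on analog devices with limited conductance states via multi-tile residual learning. arXiv:2510.02516, 2025.
\bibitem{ambrogio2018} S.~Ambrogio et al. Equivalent-accuracy accelerated neural-network training using analogue memory. \emph{Nature}, 2018.
\bibitem{nandakumar2020} S.~R. Nandakumar et al. Mixed-precision deep learning based on computational memory. \emph{Front. Neurosci.}, 2020.
\bibitem{wu2026scale} Z.~Wu, T.~Gokmen, O.~Fagbohungbe, T.~P. Xiao, and T.~Chen. Making analog training scale: Co-designing mapping, optimizer, and converters. arXiv:2609.36584, 2026.
\bibitem{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{gn} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 2015.
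\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{woodworth} B.~Woodworth, B.~Bullins, O.~Shamir, and N.~Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. \emph{COLT}, 2021.
\bibitem{rivest} R.~L. Rivest. Learning decision lists. \emph{Machine Learning}, 1987.
\bibitem{fusi} S.~Fusi and L.~F. Abbott. Limits on the memory storage capacity of bounded synapses. \emph{Nat. Neurosci.}, 2007.
\bibitem{lahiri} S.~Lahiri and S.~Ganguli. A memory frontier for complex synapses. \emph{NeurIPS}, 2013.
\bibitem{lan2012} G.~Lan. An optimal method for stochastic composite optimization. \emph{Math. Program.}, 2012.
\bibitem{dgn} O.~Devolder, F.~Glineur, and Y.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.}, 2014.
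\bibitem{lan2016} G.~Lan. Gradient sliding for composite optimization. \emph{Math. Program.}, 2016.
\bibitem{mopes} K.~K. Thekumparampil, P.~Jain, P.~Netrapalli, and S.~Oh. Projection efficient subgradient method and optimal nonsmooth Frank--Wolfe method. \emph{NeurIPS}, 2020. arXiv:2010.01848.
\end{thebibliography}

\appendix

\section{Literature Review}\label{app:review}

\textbf{Lower bounds.} Our hard functions adapt the chain constructions of \cite{ny,gn,carmon}. Counting transfers resembles counting communication rounds in distributed optimization \cite{woodworth}. Here all queries are sequential and the controller sees every answer, so the obstacle is what it can write. Decision lists are due to Rivest \cite{rivest}. Limits on the signal held by bounded synapses under a stream of random memories appear in \cite{fusi,lahiri}. Lemma \ref{lem:capacity} is in that spirit, but holds uniformly over update rules chosen after seeing the data.

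\medskip\noindent\textbf{Upper bounds.} Recursion \eqref{eq:outer} is the accelerated stochastic method of \cite{lan2012}, analyzed with an inexact oracle in the style of \cite{dgn}. Gradient sliding \cite{lan2016} and its application to the Moreau envelope \cite{mopes} also pair a few expensive steps with many cheap ones. Those methods choose their regularizer and average their inner iterates. In our setting the regularizer is imposed by unknown devices and the inner iterates cannot be read, which is why we need the estimator \eqref{eq:v}.

\section{Proof of the Properties of Parallel Updates}\label{app:properties}

\begin{proof}[Proof of Lemma \ref{lem:list}]
On an ALD,
\[
U(w,u)=\Big(1-\frac{|u|}\tau\Big)w+\frac{|u|}\tau\,\tau\sign(u).
\]
A parallel update with sample $g_k$ and rule $\psi$ is therefore the mean of the following random map. Draw one $\zeta$ uniformly from $[0,\tau]$. For each sign $\sigma$ with $|\psi(\sigma B)|>\zeta$, overwrite all cells having $g_{k,i}=\sigma B$ by $\tau\sign\psi(\sigma B)$.

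Fix the sequence of updates and draw their $\zeta$ independently. The maps are affine in the state, so the final state is the mean of their composition. In the composition each cell keeps the last value written to it. Read backwards, it is thus a list of triples with default $w^0$.

It remains to make the indices distinct. If an index recurs with the same sign, the later triple is never used and can be deleted. If it recurs with the opposite sign, the later triple catches all remaining cells. We cut the list there and use that triple's value as the default.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:penalty}]
Equation \eqref{eq:inner} follows from $|g_i|G_i=BF_ir_i$. An up command $u\le\tau/\kappa^2$ increases a state $w$ by
\[
uF_i(w)(1-r_i(w))\le u\kappa^2(\tau_i^+-w)/\tau\le\tau_i^+-w .
\]
Down commands are handled in the same way.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}: Lower Bound for All Algorithms}\label{app:lower}

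\subsection{What parallel updates can learn}

\begin{lemma}[Capacity lemma]\label{lem:capacity}
Let $0<s<1$ and $\ell=\lceil\log_2(1/s)\rceil$. For $k\le K$ and $i\le m$, draw a fair sign $\xi_{k,i}$ and \emph{flag} the pair $(k,i)$ with probability $s$, all independently. Let $w^0\in[-\tau,\tau]^m$ be random, and let $b$ be uniform on $\{\pm1\}^m$ and independent of $(\xi,w^0)$. With probability at least $1-9(4K+1)^\ell e^{-ms^2/2}$, the following holds.

For all samples $g_k\in\{\pm B\}^m$ that equal $B\xi_{k,i}$ on the unflagged pairs, every state $w$ of $m$ ALDs reachable from $w^0$ by parallel updates satisfies $|\ip bw|\le9s\tau m$.
\end{lemma}

\begin{proof}
There are at most $3(4K+1)^\ell$ decision lists of length at most $\ell$ with the defaults of Lemma \ref{lem:list}. Fix one, and let $o$ be its output on the samples $B\xi_k$. Call cell $i$ \emph{exceptional} if, in this evaluation, it examines a flagged pair or fails $\ell$ tests.

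The indices are distinct, so test $t$ is reached with probability $2^{1-t}$. Each cell is thus exceptional with probability at most $2s+2^{-\ell}\le3s$, independently of the others. By Hoeffding's inequality, more than $4sm$ cells are exceptional with probability at most $e^{-2ms^2}$. Since $o$ is independent of $b$, we also have $|\ip bo|>s\tau m$ with probability at most $2e^{-ms^2/2}$. A union bound excludes both events for all these lists.

Now take a list of any length and evaluate it on the samples $g_k$. Compare it with its first $\ell$ triples, with the same default, evaluated on $B\xi_k$. The two outputs agree on every cell that is not exceptional. Hence the inner product of the former with $b$ is at most $s\tau m+2\tau\cdot4sm$ in absolute value. Lemma \ref{lem:list} extends the bound to every reachable state.
\end{proof}

\subsection{One transfer per link}

Call $h:\R^n\to\R$ a \emph{chain} with constant $C_1$ if it is $C_1$-smooth, its partial derivatives are bounded by $C_1$, and for each $j$ there is a function $h_j$ of $t_1,\dots,t_j$ alone, with partial derivatives bounded by $C_1$, such that
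\begin{equation}\label{eq:chain}
\nabla h(t)=\nabla h_j(t)\quad\text{whenever }|t_l|\le1\text{ for all }l\ge j .
\end{equation}

\noindent\textbf{The objective.} Put $n=\lfloor4N\rfloor+1$ and $m=\lfloor d/n\rfloor$, so that $mn\ge d/2$. For an amplitude $\eta\in(0,\tau]$, put
\[
s=\frac\eta{18\tau},\qquad L_0=\frac{\bL}{36C_1}.
\]
Draw $b\in\{\pm1\}^D$ uniformly. In each column choose disjoint blocks $I_1,\dots,I_n$ of $m$ cells, and define
\begin{equation}\label{eq:hard}
f_{\rm col}(x)=L_0\eta^2m\,h(t(x))+\sum_i\varphi(x_i),\qquad t_j(x)=\frac1{m\eta}\sum_{i\in I_j}b_ix_i .
\end{equation}
Here $\varphi$ is a fixed $4C_1L_0$-smooth function with $|\varphi'|\le C_1L_0\eta$. The objective $f$ is the sum of \eqref{eq:hard} over the columns.

The linear map $x\mapsto t(x)$ has norm $1/(\eta\sqrt m)$. So $f$ is $5C_1L_0$-smooth, and hence $L$-smooth. For $i\in I_j$,
\begin{equation}\label{eq:partial}
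\partial_if=L_0\eta\,b_i\,\partial_jh+\varphi'(x_i),\qquad|\partial_if|\le2C_1L_0\eta\le sB .
\end{equation}

\noindent\textbf{The oracle.} Use signs and flags as in Lemma \ref{lem:capacity}, for all $D$ cells. An unflagged entry is $B\xi_{k,i}$. A flagged entry is $\pm B$ with mean $\partial_if/s$, generated from a further independent uniform variable. This is possible by \eqref{eq:partial}. Assumption \ref{as:oracle} holds, and rounding has no effect.

\begin{lemma}[Progress lemma]\label{lem:progress}
Suppose that
\begin{equation}\label{eq:size}
9n^2A(4K+1)^\ell e^{-ms^2/2}\le\tfrac14 .
\end{equation}
Call a column \emph{unfinished} if $|t_n|\le1$ at all queried models and at the output. Then the expected fraction of unfinished columns is at least $1/2$.
\end{lemma}

\begin{proof}
Fix a column. Its \emph{stage} $j$ is the period during which it has received exactly $j-1$ transfers. Consider a modified run with the same randomness, in which the oracle uses $h_j$ in place of $h$ on this column during stage $j$. Stop this run at the column's $n$th transfer.

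In the modified run, the array states at the start of stage $j$ are functions of the oracle's and the controller's randomness, the signs in other columns, and the signs on $I_1,\dots,I_{j-1}$. If stage $j$ never starts, define these states to be zero. For $l\ge j$, the signs on $I_l$ are therefore independent of these states and $\xi$ jointly.

Apply Lemma \ref{lem:capacity} to each array, each stage $j$, and each block $I_l$ with $l\ge j$, taking $w^0$ to be the state at the start of the stage. By \eqref{eq:size}, all the conclusions hold with probability at least $3/4$. Within a stage the column receives only parallel updates. So on this event, every model formed in stage $j$ satisfies
\[
|t_l|\le\frac{2\cdot9s\tau}\eta=1\qquad(l\ge j).
\]
By \eqref{eq:chain} and induction on the samples, the true run then coincides with the modified run until the $n$th transfer. On this event, the column is unfinished unless it receives at least $n$ transfers.

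By Markov's inequality, the probability of at least $n$ transfers, averaged over the columns, is at most $N/n\le1/4$.
\end{proof}

Below we bound the error in expectation over $b$. The same bound then holds for some fixed $b$.

\subsection{The convex instance}

Let $u_j=3(2n-j)$, $\varphi=0$, $\eta=R/(6n)$, and
\[
h(t)=\max\Big\{\ip\pi{u-t}-\tfrac12\|\pi\|^2:\ \pi\ge0,\ \textstyle\sum_j\pi_j\le1\Big\}.
\]
This function is convex. Its gradient is $-\pi^*$, where the maximizer $\pi^*$ is the projection of $u-t$ onto the feasible set. So $h$ is $1$-smooth with partial derivatives bounded by $1$, and $\pi_j^*=(u_j-t_j-\nu)_+$ for some $\nu\ge0$.

If $l>j$ and $|t_j|,|t_l|\le1$, then $u_j-t_j\ge u_l-t_l+1$. In that case $\pi^*_l>0$ would force $\pi_j^*>1$, so $\pi_l^*=0$. Thus \eqref{eq:chain} holds with $h_j$ the maximum over $\pi$ supported on $\{1,\dots,j\}$, and $h$ is a chain with $C_1=1$.

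We have $h\ge0=h(u)$. Setting $x_i=\eta u_jb_i$ on $I_j$, and zero outside the blocks, gives a minimizer of $f$ with $\|x\|_\infty\le R$. Hence Assumption \ref{as:cvx} holds and $f^*=0$. Since $s=\rho/(108n)$, the hypothesis of part (a) implies \eqref{eq:size} when $C$ is large.

If $|t_n|\le1$, choosing $\pi$ to be the $n$th unit vector gives $h(t)\ge3n-\frac32\ge n$. By Lemma \ref{lem:progress}, the expected error is at least
\[
\frac D{2d}\,L_0\eta^2mn\ge\frac{L_0DR^2}{144n^2}.
\]
This proves part (a).

\subsection{The nonconvex instance}

Fix a nondecreasing $C^2$ function $\omega$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and has $\omega'\le2$. Let $\phi(t)=2+\arctan t\in(0,4)$ and $t_0=2$, and define
\[
h(t)=\sum_{j=1}^n\Big[\int_0^{-t_j}\omega(w)\,dw-\omega(t_{j-1})\phi(t_j)\Big].
\]
Then
\begin{equation}\label{eq:dh}
\partial_jh=-\omega(-t_j)-\omega(t_{j-1})\phi'(t_j)-\omega'(t_j)\phi(t_{j+1}),
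\end{equation}
where the last term is absent for $j=n$. The partial derivatives are bounded, and the Hessian is tridiagonal with bounded entries. If $|t_l|\le1$ for all $l\ge j$, every summand after the $j$th has zero gradient. So $h$ is a chain with a universal constant $C_1$, where $h_j$ is the sum of the first $j$ summands.

Let $\eta=\rho\tau/8$, $\varphi(0)=0$, and $\varphi'(x)=C_1L_0\eta\sign(x)\,\omega(2|x|/\tau)$. By \eqref{eq:partial}, $x_i\partial_if\ge0$ whenever $|x_i|\ge\tau$. Since $h(0)\le0$, $h\ge-4n$ and $\varphi\ge0$, we have $f(0)-f^*\le4L_0D\eta^2\le\Delta$. Hence Assumption \ref{as:ncvx} holds. Since $s=\rho/144$, the hypothesis of part (b) implies \eqref{eq:size}.

Consider a model $x\in[-2\tau,2\tau]^D$ and a column with $|t_n|\le1$. Let $j$ be the first index with $t_j<2$. Then $\omega(t_{j-1})=1$, and \eqref{eq:dh} gives
\[
\partial_jh\le-\omega(-t_j)-\phi'(t_j)\le-\tfrac15 .
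\]
The numbers $b_ix_i$, $i\in I_j$, are at least $-2\tau$ and have mean below $2\eta\le\tau/4$. So at least $m/10$ of them are at most $\tau/2$. For those cells $\varphi'(b_ix_i)\le0$, and \eqref{eq:partial} gives $b_i\partial_if\le-L_0\eta/5$. By Lemma \ref{lem:progress}, the expected squared gradient norm is at least
\[
\frac D{2d}\cdot\frac{mL_0^2\eta^2}{250}\ge\frac{L_0^2\Delta}{64000\,\bL n}.
\]
This proves part (b).\qed

\section{Proof of Theorem \ref{thm:cvx}: Convergence of \texttt{Accelerated Anchor}}\label{app:cvx}

In this appendix, $C$ denotes constants that depend only on $\kappa$.

\subsection{The envelope}

Let $p^*(y)$ be the unique minimizer in the definition of $e(y)$. Clearly $e\ge f^*=e(W^*)$.

If $\|y\|_\infty\le R$, then $p^*(y)$ lies in the device range. To see this, minimize over that range. The point $y+p$ is interior to $[-2\tau,2\tau]^D$, so every subgradient of $f$ there has entries in $[-B,B]$. At an endpoint $\tau_i^\pm$ we have $\partial_i\Psi=\pm B$. The multiplier of any active constraint is therefore zero, and the constrained minimizer is $p^*(y)$.

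Write $\nabla e(y):=-\nabla\Psi(p^*(y))$ and $H:=\kappa\bL$. Then
\begin{equation}\label{eq:smooth}
e(x)\le e(y)+\ip{\nabla e(y)}{x-y}+\tfrac H2\|x-y\|^2 .
\end{equation}
Indeed, the choice $p=p^*(y)+y-x$ in $e(x)$ gives this with constant $\kappa\lambda$. For finite $L$, the choice $p=p^*(y)$ gives it with constant $L$, because $\nabla f(y+p^*(y))=\nabla e(y)$.

\subsection{One phase}

\begin{lemma}[Phase lemma]\label{lem:phase}
Let $\|y\|_\infty\le R$ and $\delta:=DB^2/(\lambda T)$. From any initial state $P_0$, a phase at $y$ satisfies
\begin{enumerate}
\item[(i)] $\E f(y+P_S)\le e(y)+C\delta$;
\item[(ii)] $\E\|v-\nabla e(y)\|^2\le C\lambda\delta$;
\item[(iii)] $e(u)\ge e(y)+\ip{\E v}{u-y}-C\delta$ for all $\|u\|_\infty\le R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p^*=p^*(y)$, $\Phi(p)=f(y+p)+\Psi(p)$, and $q_t=\nabla f(y+P_t)+\nabla\Psi(P_t)$. The vector $q_t$ is a subgradient of $\Phi$ at $P_t$. By \eqref{eq:inner}, each coordinate moves by at most $2\kappa\alpha_tB$ in step $t$.

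\emph{Step 1: distance and function value.} Define
\[
V(p)=\sum_i\int_{p_i^*}^{p_i}\frac{w-p_i^*}{F_i(w)}\,dw .
\]
It lies between $\frac1{2\kappa}\|p-p^*\|^2$ and $\frac\kappa2\|p-p^*\|^2$. Its Hessian is diagonal with entries at most $\kappa+2\kappa^3$. Taylor's formula and \eqref{eq:inner} give
\begin{equation}\label{eq:V}
\E V(P_{t+1})\le\E V(P_t)-\alpha_t\E\ip{q_t}{P_t-p^*}+C\alpha_t^2DB^2 .
\end{equation}
Strong convexity gives
\begin{equation}\label{eq:q}
\ip{q_t}{P_t-p^*}\ge\Phi(P_t)-e(y)\ge\frac\lambda{2\kappa}\|P_t-p^*\|^2\ge\frac\lambda{\kappa^2}V(P_t).
\end{equation}
With $n_t=\min\{t,T\}+2\kappa^4$, it follows that
\[
\E V(P_{t+1})\le(1-2/n_t)\,\E V(P_t)+CD\tau^2/n_t^2 .
\]
Since $V(P_0)\le2\kappa D\tau^2$ and $(n_t-1)/n_t^2\le1/n_{t+1}$, induction yields $\E V(P_t)\le CD\tau^2/n_t$. Thus
\begin{equation}\label{eq:dist}
\E\|P_t-p^*\|^2\le C\delta/\lambda\qquad(T\le t\le2T).
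\end{equation}
In the second half of the phase the learning rate is $\alpha:=\alpha_T$, and $1/(C\lambda)\le\alpha T\le C/\lambda$. Summing \eqref{eq:V} over this half gives
\begin{equation}\label{eq:gap}
\E\ip{q_S}{P_S-p^*}\le C\delta .
\end{equation}
Part (i) follows from \eqref{eq:q}, \eqref{eq:gap} and $\Psi\ge0$. From \eqref{eq:dist} we get $\E\|J\|^2\le C\lambda\delta$. Part (ii) follows because $\|v-\nabla e(y)\|\le\kappa\lambda\|P_S-p^*\|+\|J\|$.

\emph{Step 2: bias.} Define $Z_i(p)=\int_0^{p_i}dw/F_i(w)$, whose second derivative is bounded by $\kappa^3/\tau$. For $T\le t<2T$, with $g_t$ the rounded sample, Taylor's formula gives
\begin{align*}
\big\|Z(P_{t+1})-Z(P_t)+\alpha(g_t+\nabla\Psi(P_t))\big\|_1&\le C\alpha^2DB^2/\tau,\\
\big\|Z(P_{2T})-Z(P_T)-\alpha TJ\big\|_1&\le C\|P_{2T}-P_T\|^2/\tau .
\end{align*}
Sum the first bound over $t$, compare with the second, divide by $\alpha T$, and take expectations. Using \eqref{eq:dist}, we obtain
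\begin{equation}\label{eq:bias}
\chi:=\E q_S+\E J,\qquad\|\chi\|_1\le C\delta/\tau .
\end{equation}
By \eqref{eq:v}, this also says that $\E\nabla f(y+P_S)=\E v+\chi$.

\emph{Step 3: the lower model.} Put $p_u=p^*(u)$. Convexity of $f$ at $y+P_S$ and strong convexity of $\Psi$ at $P_S$ give
\[
e(u)\ge\Phi(P_S)+\ip{\nabla f(y+P_S)}{u-y}+\ip{q_S}{p_u-P_S}+\frac\lambda{2\kappa}\|p_u-P_S\|^2 .
\]
Use $\Phi(P_S)\ge e(y)$ and $\|p_u-P_S\|^2\ge\frac12\|p_u-p^*\|^2-\|P_S-p^*\|^2$. Taking expectations and applying \eqref{eq:dist}--\eqref{eq:bias},
\[
e(u)\ge e(y)+\ip{\E v}{u-y}+\ip\chi{u-y+p_u-p^*}-\ip{\E J}{p_u-p^*}+\frac\lambda{4\kappa}\|p_u-p^*\|^2-C\delta .
\]
The term with $\chi$ is at least $-4\tau\|\chi\|_1\ge-C\delta$. The next two terms sum to at least $-\kappa\|\E J\|^2/\lambda\ge-C\delta$. This proves (iii).
\end{proof}

\subsection{The outer recursion}

All of $x_j,y_j,z_j$ lie in $[-R,R]^D$, so the anchor stays in range. We have $x_{j+1}-y_j=\theta_j(z_{j+1}-z_j)$. By \eqref{eq:smooth} and Young's inequality,
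\[
e(x_{j+1})\le e(y_j)+\ip{v_j}{x_{j+1}-y_j}+H\theta_j^2\|z_{j+1}-z_j\|^2+\frac{\|v_j-\nabla e(y_j)\|^2}{2H}.
\]
The point $z_{j+1}$ minimizes $\ip{v_j}z+H\theta_j\|z-z_j\|^2$ over $[-R,R]^D$. Hence
\[
\ip{v_j}{z_{j+1}-W^*}+H\theta_j\|z_{j+1}-z_j\|^2\le H\theta_j\big(\|z_j-W^*\|^2-\|z_{j+1}-W^*\|^2\big).
\]
Write
\[
x_{j+1}-y_j=(1-\theta_j)(x_j-y_j)+\theta_j(W^*-y_j)+\theta_j(z_{j+1}-W^*).
\]
Condition on the start of the phase, and apply Lemma \ref{lem:phase}(ii), and (iii) with $u=x_j$ and $u=W^*$. With $E_j=\E e(x_j)-f^*$, this gives
\[
E_{j+1}\le(1-\theta_j)E_j+H\theta_j^2\,\E\big[\|z_j-W^*\|^2-\|z_{j+1}-W^*\|^2\big]+\frac{CDB^2}{\bL T}.
\]
Divide by $\theta_j^2$ and sum, using $\theta_0=1$ and $(1-\theta_j)/\theta_j^2\le1/\theta_{j-1}^2$. For any start $x_0=z_0$ in the box,
\begin{equation}\label{eq:final}
E_M\le C\Big(\frac{\bL\|x_0-W^*\|^2}{M^2}+\frac{MDB^2}{\bL T}\Big).
\end{equation}
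By Lemma \ref{lem:phase}(i), the final phase adds at most $C\delta$, which the second term absorbs.

The hypotheses give $1\le M\le K^{1/4}$ and $2M+2\le K$, so $T\ge K/(8M)$. The algorithm uses at most $2T(M+1)\le K$ samples and $3M\le N$ transfers per column. Its error is at most
\[
C\Big(\frac{\bL DR^2}{M^2}+\frac{M^2DB^2}{\bL K}\Big),
\]
and the choice of $M$ completes the proof.\qed

\subsection{Proof of Corollary \ref{cor:sc}}

We have $\mu\le L$. Moving from $W^*$ along one coordinate to the farther end of $[-2\tau,2\tau]$, and using that $f$ is $B$-Lipschitz in that coordinate, shows $\mu\le\lambda$. So for $\|y\|_\infty\le R$,
\[
e(y)-f^*\ge\frac\mu2\|y+p^*(y)-W^*\|^2+\frac\mu{2\kappa}\|p^*(y)\|^2\ge\frac\mu{4\kappa}\|y-W^*\|^2 .
\]
Take $M=\lceil C\sqrt{\bL/\mu}\rceil$. In round $r=1,2,\dots$, run \eqref{eq:outer} with $T=2^r$, starting from the previous round's $x_M$. By \eqref{eq:final}, the expected envelope gap after round $r$ satisfies
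\[
\mathcal E_r\le\frac{\mathcal E_{r-1}}4+\frac{CMDB^2}{\bL2^r},\qquad\text{so}\qquad
\mathcal E_r\le4^{-r}\mathcal E_0+\frac{CMDB^2}{\bL2^r}.
\]
From $\frac\mu2\|W^*\|^2\le f(0)-f^*\le B\sqrt D\|W^*\|$ we get $\mathcal E_0\le2DB^2/\mu$. Stop at the largest $r$ with $6M2^r\le K$, and run a final phase with $T=2^r$. This uses at most $K$ samples and $3Mr$ transfers per column. For $K\ge12M^2$, the error is at most $CDB^2/(\mu K)$.\qed

\section{Proof of Theorem \ref{thm:ncvx}: Convergence of \texttt{Anchor}}\label{app:ncvx}

Let $\Phi=f(X)+\Psi(P)$ with $X=Y+P$, and let $q=\nabla f(X)+\nabla\Psi(P)$. Initially $\Phi=f(0)$, and always $\Phi\ge f^*$. Since $\Delta\le\bL D\tau^2$, we have $\alpha\le1/(\kappa^2\lambda)$, so Lemma \ref{lem:penalty} applies. Write $\Phi^+$ for the value after one iteration.

\emph{Inner step.} The function $\Phi$ is $(L+\kappa\lambda)$-smooth in $P$, and each coordinate moves by at most $2\kappa\alpha B$. Conditionally on the current state,
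\[
\E\Phi^+-\Phi\le-\frac\alpha\kappa\|q\|^2+2\kappa^3(L+\lambda)\alpha^2DB^2\le-\frac\alpha\kappa\|q\|^2+\frac{2\Delta}K .
\]

\emph{Transfer.} Clipping does not increase $f$. If $L\ge\lambda$, then $\gamma=0$, and smoothness and nonnegativity of $\Psi$ give
\[
\Phi^+-\Phi\le-\Psi(P)\le-\frac{\|\nabla\Psi(P)\|^2}{2\kappa\lambda}\le-\frac\beta2\|\nabla\Psi(P)\|^2\le-\frac\beta4\|\nabla f(X)\|^2+\frac\beta2\|q\|^2 .
\]
If $L<\lambda$, then $\gamma=\beta\le1/L$, and
\[
\Phi^+-\Phi\le\beta\ip{\nabla f(X)}{\nabla\Psi(P)}+\frac\beta2\|\nabla\Psi(P)\|^2=-\frac\beta2\|\nabla f(X)\|^2+\frac\beta2\|q\|^2 .
\]

A transfer has probability $N/K\le1/2$, and $N\beta/K\le\alpha/\kappa$. The terms in $\|q\|^2$ therefore have a nonpositive total, and
\[
\E\Phi_{k+1}-\E\Phi_k\le-\frac{N\beta}{4K}\E\|\nabla f(X_k)\|^2+\frac{2\Delta}K .
\]
Summing over $k$ gives
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(X_k)\|^2\le\frac{12\Delta}{N\beta}\le12\kappa\Delta\Big(\frac\bL N+\frac1{\alpha K}\Big).
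\]
Substituting $\alpha$ completes the proof.\qed

\section{Proof of Corollaries \ref{cor:minimax} and \ref{cor:time}}\label{app:cost}

We first verify the classical statistical bound \cite{ny} within our problem class: for $K\ge B^2/(\bL R)^2$, every algorithm has worst-case error at least
\begin{equation}\label{eq:stat}
\frac{DBR}{32\sqrt K}.
\end{equation}
Let $s=1/(4\sqrt K)$, draw $b\in\{\pm1\}^D$ uniformly, and take $f(x)=\sum_i\varphi(x_i-b_iR)$, where $\varphi(0)=0$ and $\varphi'(w)=sB\clip_1(w/R)$. This function satisfies Assumption \ref{as:cvx}. Let the oracle return independent entries $\pm B$ with the correct means.

Flipping $b_i$ changes the conditional law of each sample by a Kullback--Leibler divergence of at most $4s^2/(1-s^2)\le6s^2$. By the chain rule and Pinsker's inequality, it changes the law of the output by less than $1/2$ in total variation. Hence $b_iX_i\le0$ with probability at least $1/4$. In that case coordinate $i$ contributes at least $sBR/2$ to the error, which proves \eqref{eq:stat}.

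Corollary \ref{cor:minimax} follows from \eqref{eq:stat} and Theorems \ref{thm:lower}(a) and \ref{thm:cvx}.

For Corollary \ref{cor:time}, note that $\bL DR^2=\rho DBR$. Theorem \ref{thm:cvx} with $K=\Theta(\varepsilon^{-2})$ and $N=\Theta(\sqrt{\rho/\varepsilon})$ gives the upper bound.

Conversely, suppose that a $(K,N)$-algorithm reaches the stated accuracy. Applying \eqref{eq:stat} with the budget $\max\{K,\lceil\rho^{-2}\rceil\}$, and using $\varepsilon\le c\rho$, gives $K=\Omega(\varepsilon^{-2})$. Choose $N_0=\Theta(\sqrt{\rho/\varepsilon})$ with $N_0\ge1$, such that the error in Theorem \ref{thm:lower}(a) at $N_0$ exceeds $\varepsilon DBR$. If $K+dN\ge dN_0$, the claim follows.

Otherwise the algorithm is a $(\lceil dN_0\rceil,N_0)$-algorithm, so the length condition of Theorem \ref{thm:lower}(a) must fail. Thus $d=O(N_0^3\rho^{-2}\Lambda^2)$ with $\Lambda=O(\log(Ad/\varepsilon))$. It follows that $dN_0=O(\varepsilon^{-2}\Lambda^2)=O(K\Lambda^2)$, which gives the claim in this case too.\qed

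\end{document}
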